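# Approximation thresholds of the Two-Stage Stochastic Knapsack problem with restricted recourse prices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Two-Stage Knapsack problem with an explicit list of arbitrarily correlated weight scenarios. If each second-stage reward is at least an $\alpha$-fraction of the first-stage reward, an empty first stage is known to give the approximation ratio $\alpha$. We ask how the removal penalties decide whether one can do better. Suppose that $\mathcal P\ne\mathcal{NP}$ and that the ratios of penalty to first-stage reward lie in a fixed interval $J\subseteq(1,\infty)$. If $J$ is unbounded, the ratio $\alpha$ is optimal. If $J$ is bounded and stays away from 1, there is a polynomial time approximation scheme, for any number of scenarios. If $J$ is bounded and reaches down to 1, there is no such scheme, and the best ratio is $(1+o(1))\sqrt{\alpha/2}$ as $\alpha\to0$, whatever the upper end of $J$. We also treat penalties equal to $\beta$ times the first-stage rewards, with arbitrary second-stage rewards. For $n$ items and any fixed $\beta>1$, the ratio $n^{-1+\epsilon}$ is then out of reach. If, however, every item fits on its own in every scenario, the best ratio is $(1+o(1))/\beta$ as $\beta\to\infty$.

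*Keywords:* two-stage stochastic programming, stochastic knapsack problem, approximation threshold, approximation scheme, label cover

## 1. Introduction

In the knapsack problem one selects items of maximum total reward subject to a bound on their total weight. The deterministic problem has a Fully Polynomial Time Approximation Scheme (FPTAS), see [2]. In many applications, however, items are accepted before their weights are known, and the selection is corrected later. The Two-Stage Knapsack problem with random weights (TSKP) models this situation. Item $i$ earns $r_i$ if accepted in the first stage. Once the weights are revealed, an accepted item can be removed at a penalty $d_i>r_i$, and any other item can be added for a reward $\bar r_i<r_i$.

Kosuch [1] began the study of the approximability of the TSKP and showed that it has no constant-factor approximation unless $\mathcal P=\mathcal{NP}$. Section 5.1 of that paper considers prices that are tied to the first-stage rewards, and finds an asymmetry. If $\bar r_i\ge\alpha r_i$, accepting nothing in the first stage gives the ratio $\alpha$. If instead $d_i=\beta r_i$, the mirror strategy of accepting everything may have a negative value, however close $\beta$ is to 1.

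The guarantee $\alpha$ makes no use of the penalties. This suggests the question studied here: *for which penalties can an algorithm do better than postponing every decision, and by how much?* One might expect the problem to become easier as removal becomes cheaper. We show that this is false. Moderate penalties allow a Polynomial Time Approximation Scheme (PTAS), while very high and very low penalties lead to two different thresholds. The table lists the best ratios attainable in polynomial time, assuming $\mathcal P\neq\mathcal{NP}$ and explicitly listed scenarios.

| Assumption | Ratios $d_i/r_i$ | Best ratio | Theorems |
|---|---|---|---|
| $\bar r_i\ge\alpha r_i$ | unbounded | $\alpha$ | 4.1 |
| $\bar r_i\ge\alpha r_i$ | in a fixed $[\beta_0,\beta_1]\subset(1,\infty)$ | PTAS | 5.2 |
| $\bar r_i\ge\alpha r_i$ | in a fixed $(1,\beta_1]$ | $(1+o(1))\sqrt{\alpha/2}$ as $\alpha\to0$; never a PTAS | 4.4, 5.4 |
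| none | equal to a fixed $\beta$ | no ratio $n^{-1+\epsilon}$ | 4.5 |
| no weight exceeds the capacity | equal to a fixed $\beta$ | $(1+o(1))/\beta$ as $\beta\to\infty$ | 4.6, 5.5 |

The second row includes the case $\bar r_i=\alpha r_i$, $d_i=\beta r_i$ with fixed $\alpha$ and $\beta$. The last row supplies the counterpart of the ratio $\alpha$ that was missing in [1], and the fourth row shows that it needs an additional assumption. As in [1], a weight may exceed the capacity unless we say otherwise.

To our knowledge, the ratios of [1] were the best known for these classes. The approximation schemes for other stochastic knapsack problems, such as those of Bhalgat et al. [3], Li and Yuan [4] and De [5], concern independent weights and chance-constrained or adaptive models. Bounds on the ratio of second-stage to first-stage prices are common in two-stage minimization, see for example Shmoys and Swamy [6].

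The work closest to our square-root bound is that of Feige et al. [7] on objectives of the form revenue minus cost, such as maximum facility location. They obtain tight guarantees in terms of the profit margin of an optimal solution, and the balance between a linear gain and a quadratic loss already appears there. Their arguments use submodularity, which the value of a knapsack lacks. The constant $1/\sqrt2$ needs a rounding procedure and a reduction that are specific to knapsacks.

Several of our tools are known. The label cover reductions follow the partition systems of Feige [8], in the form developed in [9, 10]. The PTAS uses exhaustive sampling, due to Arora et al. [11]. The other two algorithms use randomized rounding with deletions in order of size, as in Bansal et al. [12].

Section 2 formulates the problem and collects its basic properties. Section 3 presents the hard problems from which we reduce. The non-approximability results are proved in Section 4 and the algorithms are given in Section 5.

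## 2. Mathematical formulation

There are $n$ items with prices $0<\bar r_i<r_i<d_i$, and $K$ scenarios. Scenario $k$ has probability $p^k>0$ and weights $\chi_i^k>0$. All data are rational and part of the input. We scale the capacity to 1. For a vector $v$ and a set $S$ we write $v(S)=\sum_{i\in S}v_i$.

A *packing* of scenario $k$ is a set $P$ of items with $\chi^k(P)\le1$. A solution consists of a first-stage set $S$ and a packing $P_k$ for each scenario, which is the final content of the knapsack. Its value is

$$r(S)+\sum_{k}p^k\big(\bar r(P_k\setminus S)-d(S\setminus P_k)\big).$$

We call $a_i=d_i-r_i$ the *fee* of item $i$. Put $\pi_i^S=d_i$ for $i\in S$ and $\pi_i^S=\bar r_i$ otherwise. Rearranging the value gives the following form of the problem:

$$(TSKP)\qquad \max_S\ F(S)=\sum_k p^kQ_k(S)-a(S),\qquad Q_k(S)=\max\{\pi^S(P):\chi^k(P)\le1\}.$$

Accepting an item in the first stage thus amounts to buying an option: for the fee $a_i$, its second-stage profit rises from $\bar r_i$ to $d_i$.

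**Definition 2.1.** The *threshold* of a class of instances is the supremum of the constant ratios achieved on it by deterministic polynomial time algorithms. For a fixed rational $\alpha\in(0,1)$ and a fixed nonempty interval $J\subseteq(1,\infty)$, let $\rho(\alpha,J)$ be the threshold of the instances with

$$\bar r_i\ge\alpha r_i\quad\text{and}\quad d_i/r_i\in J\qquad\text{for all }i.$$

Such an instance is *proportional* if $\bar r_i=\alpha r_i$ and $d_i=\beta r_i$ for all $i$, where $\beta\in J$ may depend on the instance.

### 2.1. Properties of the TSKP

Let $OPT$ be the optimal value, and let $W=F(\emptyset)$. Let $U$ be the optimal value when items can only be removed in the second stage, that is, when $P_k\subseteq S$ is required. Finally, put

$$M_k=\max\{d(P):\chi^k(P)\le1\},\qquad M=\sum_kp^kM_k.$$

*Property 1.* We have $OPT\le U+W$, as one sees by splitting each $P_k$ into $P_k\cap S$ and $P_k\setminus S$. Similarly, if the items are partitioned into two subinstances, $OPT$ is at most the sum of their optimal values. A solution of a subinstance is a solution of the whole instance.

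*Property 2.* We have $Q_k(S)\le M_k$ for all $S$. Since $OPT\ge0$, an optimal set $S^*$ satisfies $a(S^*)\le M$. If $\bar r_i\ge\gamma d_i$ for all $i$, then $M\le W/\gamma$.

*Property 3* ([1, Corollary 5.2]). If $\bar r_i\ge\alpha r_i$ for all $i$, then $W\ge\alpha\, OPT$. Indeed, the value of a solution is at most $\sum_kp^kr(P_k)$.

*Property 4.* Given $S$, the knapsack FPTAS finds packings that give a value of at least $F(S)-\epsilon M$, in time polynomial in the input length and $1/\epsilon$. For $S=\emptyset$ it gives at least $(1-\epsilon)W$, so $\rho(\alpha,J)\ge\alpha$. In all classes treated in Section 5, $M$ is at most a constant times $n\cdot OPT$. It therefore suffices there to list polynomially many first-stage sets, one of which has a large value of $F$.

*Property 5.* Given rational numbers $q_1,\dots,q_n\in[0,1]$, one can construct in polynomial time a distribution of a random set $S$, with polynomial support, such that the events $i\in S$ are 3-wise independent and have probabilities $q_i$ (Koller and Megiddo [13]). All our rounding steps use such a distribution and list its support.

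## 3. Independent set and label cover

Write $\operatorname{is}(G)$ for the independence number of a graph $G$. We use two known hardness results.

**Theorem 3.1** (Zuckerman [14]). *For every $\epsilon>0$, given a graph $G$ on $n$ vertices and an integer $q$, it is $\mathcal{NP}$-hard to distinguish $\operatorname{is}(G)\ge q$ from $\operatorname{is}(G)\le qn^{-1+\epsilon}$.*

We may assume that $G$ has more edges than any given constant.

An instance of *$m$-ary label cover* consists of a regular $m$-uniform hypergraph $(V,E)$, a label set $\Sigma$, and maps $\psi_{e,v}:\Sigma\to\{1,\dots,R\}$ for $v\in e\in E$. We call $\psi_{e,v}(\sigma)$ the *colour* of the pair $(v,\sigma)$ at $e$. A labelling assigns one label to each vertex.

**Theorem 3.2** ([10, Proposition 3.2], building on [8]). *For every $m\ge2$ and $\delta>0$ there is a constant $R$ for which it is $\mathcal{NP}$-hard to distinguish the following cases.*

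- *YES: under some labelling, the $m$ vertices of each edge receive the same colour at that edge.*
- *NO: under every labelling, at most a $\delta$-fraction of the edges contain two vertices that receive the same colour at that edge.*

Put $X=V\times\Sigma$. For $T\subseteq X$, let $T_e$ be the set of pairs in $T$ whose vertex lies in $e$. By regularity, a uniformly random edge satisfies

$$\mathbb E_e|T_e|/m=|T|/|V|. \tag{1}$$

The edge $e$ is *clean* for $T$ if no two pairs of $T_e$ with different vertices have the same colour at $e$.

**Lemma 3.3.** *In the NO case, for all $T\subseteq X$ and $N\ge1$, at most a $\delta N^2$-fraction of the edges satisfy $|T_e|\le N$ and are not clean.*

*Proof.* Independently for each vertex $v$, choose a uniform label from $\{\sigma:(v,\sigma)\in T\}$, or any label if this set is empty. Each of the edges in question receives two equal colours with probability at least $N^{-2}$. □

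Both of our reductions from label cover use the following random experiment. Fix a rational $\eta\in(0,1)$. Draw a uniform edge $e=(v_1,\dots,v_m)$. Independently for each colour $c$, let $\omega(c)$ be $0$ with probability $\eta$, and each of $1,\dots,m$ with probability $(1-\eta)/m$. A pair $(v_j,\sigma)$ of colour $c$ at $e$ is *large* if $\omega(c)=j$ and *small* if $\omega(c)=0$. All other pairs of $X$ are *idle*. The experiment has $|E|(m+1)^R$ outcomes, which is polynomial.

Let $N_1$ and $N_0$ be the numbers of large and small pairs in a set $T$. Then

$$\mathbb E_\omega N_1=(1-\eta)|T_e|/m,\qquad \mathbb E_\omega N_0=\eta|T_e|. \tag{2}$$

In the YES case, let $T^*$ consist of the $|V|$ pairs of a labelling as in Theorem 3.2. For this set,

$$(N_1,N_0)=(1,0)\ \text{with probability }1-\eta,\qquad (N_1,N_0)=(0,m)\ \text{with probability }\eta. \tag{3}$$

## 4. Non-approximability results

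Throughout this section we assume $\mathcal P\ne\mathcal{NP}$.

### 4.1. Unbounded penalties

**Theorem 4.1.** *If $J$ is unbounded, then $\rho(\alpha,J)=\alpha$. The upper bound holds already for proportional instances.*

*Proof.* The lower bound is Property 4. For the upper bound take $(G,q)$ from Theorem 3.1 with $\epsilon=1/2$, and let $G$ have edge set $E$. The items are the vertices, with $r_i=1$, $\bar r_i=\alpha$ and $d_i=\beta$, where $\beta\in J$ is an integer larger than $n|E|$.

With probability $1-1/n$ all weights are $1/q$. For each edge there is an *edge scenario* of probability $1/(n|E|)$, in which the two endpoints weigh $2/3$ and all other items weigh $1/(3n)$.

An independent set of size $q$ is a packing of every scenario, so it gives the value $q$. On the other hand, a first-stage item that is removed in some scenario contributes at most $1-\beta/(n|E|)<0$. An optimal solution therefore removes nothing, and its first-stage set is independent. Its second-stage reward is at most $\alpha q+1$. Thus $OPT\ge q$ in the first case of Theorem 3.1, and $OPT\le\operatorname{is}(G)+\alpha q+1\le(\alpha+2n^{-1/2})q$ in the second. □

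### 4.2. Penalties close to the rewards

In the next reduction a large pair fills the knapsack on its own. Large pairs form a covering problem in which the fees consume almost all of the revenue. A solution can always fall back on adding a large item in the second stage, but it cannot do so and also pack small items. In the YES case this costs nothing, by (3). In the NO case it forces a choice between the two sources of revenue.

Fix rationals $\eta\in(0,1)$ and $f$ with $\eta^2<f<1-\eta+\eta^2$. Define

$$\Phi(T)=\mathbb E_{e,\omega}\Big[(1-\alpha)\mathbf 1[N_1\ge1]+\big(\eta N_0/m-\alpha(1-\eta)\big)^+\Big]-f\,\frac{|T|}{|V|},$$

$$H(s)=(1-\alpha)\big(1-e^{-(1-\eta)s}\big)+\big(\eta^2s-\alpha(1-\eta)\big)^+-fs,\qquad H^*=\sup_{s\ge0}H(s)\ge0.$$

**Lemma 4.2.** *Let $\epsilon>0$. If $m$ is large enough, and $\delta$ is small enough in terms of $m$, then $\Phi(T)\le H^*+\epsilon$ for all $T\subseteq X$ in the NO case.*

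*Proof.* By (1), $\Phi(T)$ is the average over $e$ of a quantity $\Phi_e$, in which the expectation is over $\omega$ only and the last term is $fs$ with $s=|T_e|/m$. By (2), $\Phi_e\le1-(f-\eta^2)s$. Hence $\Phi_e\le1$ always, and $\Phi_e\le0$ if $s>s_0:=1/(f-\eta^2)$. By Lemma 3.3, the edges with $s\le s_0$ that are not clean contribute at most $\delta(s_0m)^2$ to the average.

Let $e$ be clean with $s\le s_0$. Suppose that two pairs of $T_e$ have the same vertex and the same colour. Deleting one of them leaves $\mathbf 1[N_1\ge1]$ unchanged, lowers the expectation of the second term by at most $\eta^2/m$, and saves $f/m$. So $\Phi_e$ does not decrease, and we may assume that all pairs of $T_e$ have different colours.

Now $N_1$ and $N_0$ are binomial, with $sm$ trials and success probabilities $(1-\eta)/m$ and $\eta$. As $m\to\infty$, the probability of $N_1\ge1$ approaches $1-e^{-(1-\eta)s}$ uniformly for $s\le s_0$. The variable $\eta N_0/m$ has mean $\eta^2s$ and variance at most $s_0/m$. Thus $\Phi_e\le H(s)+\epsilon/2$ for large $m$. It remains to take $\delta\le\epsilon/(2s_0^2m^2)$. □

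We want each item to be large in some scenarios and small in others, although its profit does not depend on the scenario. We achieve this by arranging copies of $X$ in levels of geometrically increasing profit.

**Proposition 4.3.** *If $\inf J=1$, then, already for proportional instances,*

$$\rho(\alpha,J)\le\frac{\alpha+H^*}{1-\eta+\eta^2-f}.$$

*Proof.* Fix $\epsilon>0$ and a positive integer $L$. Choose $m$ and $\delta$ by Lemma 4.2, such that $B=m/\eta$ is an integer. Let $\kappa\in(0,1]$ be a small rational constant, and put $\theta=\kappa fB^{-L}/|V|$.

For $\ell=1,\dots,L$, level $\ell$ consists of $B^{L-\ell}$ disjoint copies of $X$. Its items have

$$d_i=B^\ell,\qquad r_i=(1-\theta)d_i,\qquad \bar r_i=\alpha r_i.$$

The instance is proportional with $\beta=1/(1-\theta)$, which lies in $J$ if $\kappa$ is small enough. Selecting a set $T$ in one copy of level $\ell$ costs the fee

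$$\theta B^\ell|T|=\frac{\kappa}{B^{L-\ell}}\cdot f\,\frac{|T|}{|V|}. \tag{4}$$

For $\ell=1,\dots,L+1$, a scenario of type $\ell$ occurs with total probability $\kappa B^{-\ell}$. To generate it, draw $(e,\omega)$, a uniform copy of level $\ell$, and a uniform copy of level $\ell-1$. Levels $0$ and $L+1$ are empty. The large pairs of the first copy weigh 1, the small pairs of the second copy weigh $1/m$, and all other items weigh 2. With the remaining probability all items weigh 2. The instance has polynomial size.

In a scenario of type $\ell$, measure profits in units of $B^\ell$. A large item then has profit 1 if it is a first-stage item, and at most $\alpha$ otherwise. For a small item the corresponding numbers are $\eta/m$ and at most $\alpha\eta/m$.

*YES case.* Select $T^*$ in every copy. By (3), in each scenario of type $\ell$ all selected items of weight at most 1 fit together. Each level earns $\kappa(1-\eta)$ through its large items and $\kappa\eta^2$ through its small items. By (4) it pays $\kappa f$. Hence

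$$OPT\ge\kappa L(1-\eta+\eta^2-f).$$

*NO case.* Let $S$ be any first-stage set, and consider a scenario of type $\ell$. Let $N_1$ count the large items of $S$ in the first copy, and $N_0$ its small items in the second copy. A packing contains either one large item or at most $m$ small items. Its profit is therefore at most

$$\max\big\{\alpha+(1-\alpha)\mathbf 1[N_1\ge1],\ \alpha\eta+\eta N_0/m\big\}
\le\alpha+(1-\alpha)\mathbf 1[N_1\ge1]+\big(\eta N_0/m-\alpha(1-\eta)\big)^+.$$

Each of the last two terms depends on $S$ through one copy only, and vanishes for an empty level. Take expectations, sum over the types, and collect the terms belonging to each copy. With (4) and Lemma 4.2 we obtain

$$F(S)\le\kappa(L+1)\alpha+\kappa\sum_{\ell=1}^L\frac1{B^{L-\ell}}\sum_{\text{copies }X'\text{ of level }\ell}\Phi(S\cap X')\le\kappa\big((L+1)\alpha+L(H^*+\epsilon)\big).$$

The claim follows as $L\to\infty$ and $\epsilon\to0$. □

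**Theorem 4.4.** *Let $\inf J=1$. Then $\rho(\alpha,J)\le(2+\alpha)/3<1$. If $\alpha\le1/2$, then also*

$$\rho(\alpha,J)\le\sqrt{\alpha/2}\,\big(1+(2\alpha)^{1/4}\big)^2.$$

*Both bounds hold already for proportional instances.*

*Proof.* First take $f=(1-\alpha)/3+\eta^2$. Then

$$H(s)\le(1-\alpha)(1-e^{-s}-s/3)\le(1-\alpha)(2-\ln3)/3.$$

Letting $\eta\to0$ in Proposition 4.3 gives $\rho(\alpha,J)\le1-(1-\alpha)\ln3/(2+\alpha)\le(2+\alpha)/3$.

Next let $\alpha\le1/2$, let $\eta$ be rational with $1/\eta\ge1+(2\alpha)^{-1/4}$, and take $f=1-\eta$. Then $\eta\le1/2$ and $\eta^4\le2\alpha(1-\eta)^4$. With $y=(1-\eta)s$ and $u=\eta^2/(1-\eta)$ we have

$$H(s)\le\max\big\{1-e^{-y}-y,\ \ 1-e^{-y}-(1-u)y-\alpha(1-\eta)\big\}.$$

The first expression is nonpositive. So is the second, because

$$1-e^{-y}-(1-u)y\le u+(1-u)\ln(1-u)\le\frac{u^2}{2(1-u)}\le\frac{\eta^4}{2(1-\eta)^3}\le\alpha(1-\eta).$$

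The third inequality uses $1-\eta-\eta^2\ge(1-\eta)^2$, which holds for $\eta\le1/2$. Thus $H^*=0$, and Proposition 4.3 gives $\rho(\alpha,J)\le\alpha/\eta^2$. Now let $1/\eta$ tend to $1+(2\alpha)^{-1/4}$. □

### 4.3. Linear penalties and arbitrary second-stage rewards

We now drop the lower bound on the second-stage rewards. The first result shows that the $1/n$-approximation of [1, Proposition 5.4] is then essentially optimal, however small the penalty factor is.

**Theorem 4.5.** *For every fixed rational $\beta>1$ and every $\epsilon>0$, there is no $n^{-1+\epsilon}$-approximation algorithm for the instances with $d_i=\beta r_i$ for all $i$.*

*Proof.* Let $G$ have $|E|>\beta$ edges, and put $\zeta=(\beta-1)/(|E|-1)<1$. The items are the vertices, with $r_i=1$, $d_i=\beta$ and $\bar r_i=\zeta/n$. Each edge scenario from the proof of Theorem 4.1 has probability $\zeta/\beta$. With the remaining probability $(1-\zeta)/\beta$ all items weigh 2.

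A first-stage item that is removed only in the last scenario contributes $\zeta$. Hence $OPT\ge\zeta\operatorname{is}(G)$. Each edge inside a first-stage set $S$ forces a further expected penalty of $\zeta$, and the second-stage rewards total at most $\zeta$. If $S$ spans $e(S)$ edges, then

$$F(S)\le\zeta(|S|-e(S)+1)\le\zeta(\operatorname{is}(G)+1).$$

Apply Theorem 3.1 with $\epsilon/2$. □

This proof relies on items that exceed the capacity. Without such items a different bound holds.

**Theorem 4.6.** *Let $\beta>1$ be rational. The instances with $d_i=\beta r_i$ and $\chi_i^k\le1$ for all $i,k$ have threshold at most $1/\beta$.*

*Proof.* Fix a rational $\eta\in(0,1/2)$ and take a label cover instance with $m>\beta$. The items are the $n$ pairs of $X$, with $r_i=1$, $d_i=\beta$ and $\bar r_i=\eta/n$. Put

$$\zeta=\frac{(\beta-1)(1-2\eta)}{|V|},\qquad p=\frac{\beta-1+\zeta}{\beta}.$$

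Since $|V|\ge m$, we have $0<p<1$. Also $\beta(1-p)=1-\zeta$.

With probability $1-p$ all weights are 1. With probability $p$ we draw $(e,\omega)$ and give the large, small and idle pairs the weights $1-1/(4n)$, $1/(2n)$ and $1/(4n^2)$, respectively. In these scenarios a set is a packing exactly if it has no large pair, or has one large pair and no small pair.

*YES case.* By (3), $T^*$ is a packing for every $(e,\omega)$. Hence

$$OPT\ge|V|-(1-\zeta)(|V|-1)\ge1+(\beta-1)(1-2\eta)(1-1/m).$$

*NO case.* We have $F(\emptyset)\le\eta$, so let $T\neq\emptyset$ be the first-stage set. When all weights are 1, at least $|T|-1$ items are removed. In scenario $(e,\omega)$, at least $N_1-\mathbf 1[N_1\ge1,\,N_0=0]\ge0$ items are removed. The second-stage rewards total at most $\eta$. Using $\beta p\ge\beta-1$, (1) and (2), we get

$$\begin{aligned}F(T)&\le\eta+1+\zeta|T|-(\beta-1)\,\mathbb E\big[N_1-\mathbf 1[N_1\ge1,\,N_0=0]\big]\\
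&=\eta+1+(\beta-1)\,\mathbb E_e\big[\Pr\nolimits_\omega(N_1\ge1,\,N_0=0)-\eta|T_e|/m\big].\end{aligned}$$

The last bracket is at most 1, and it is negative if $|T_e|>m/\eta$. If $e$ is clean and $T_e$ has $j$ different colours, then each of these colours belongs to a single vertex. A union bound over the colours gives

$$\Pr\nolimits_\omega(N_1\ge1,\,N_0=0)\le j\,\frac{1-\eta}{m}\,(1-\eta)^{j-1}\le\frac1{\eta m}.$$

By Lemma 3.3,

$$OPT\le1+\eta+(\beta-1)\Big(\frac1{\eta m}+\frac{\delta m^2}{\eta^2}\Big).$$

Choose $\eta$ small, then $m$ large, then $\delta$ small. The bounds in the two cases tend to $\beta$ and 1. □

## 5. Special-case approximation algorithms

### 5.1. An approximation scheme for moderate penalties

When the penalties are bounded and stay away from the rewards, an optimal first-stage set has total penalty $O(OPT)$. We can then guess its expensive items. The remaining difficulty is that each scenario must divide the capacity between expensive and cheap items, and the best division depends on the unknown cheap first-stage items. We show that one sample of constant size determines all $K$ divisions with small average error.

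Let $h$ be a positive integer, let $D>0$, and put $\Delta=D/h^3$. An item is *cheap* if $d_i\le\Delta$ and *expensive* otherwise. Let $C$ be the set of cheap items. For $\lambda\ge0$, $y\in\mathbb R_{\ge0}^C$ and $u\in[0,1]$ define

$$g_i^k(\lambda)=(d_i-\lambda\chi_i^k)^+-(\bar r_i-\lambda\chi_i^k)^+,$$

$$\phi_k(y,u)=\min_{\lambda\ge0}\Big\{\lambda u+\sum_{i\in C}(\bar r_i-\lambda\chi_i^k)^++\sum_{i\in C}y_ig_i^k(\lambda)\Big\}.$$

Each $g_i^k$ is continuous and nonincreasing, takes values in $[0,d_i]$, and vanishes for large $\lambda$. We need three facts about $\phi_k$.

1. The minimum is attained at $0$ or at one of the points $\bar r_i/\chi_i^k$, $d_i/\chi_i^k$. So $\phi_k(\cdot,u)$ is a minimum of at most $2n+1$ affine functions. It is nondecreasing in $u$.
2. If $y$ is the indicator vector of $T\subseteq C$, then by duality $\phi_k(y,u)$ is the value of the fractional knapsack problem on $C$ with profits $\pi^T$ and capacity $u$. It exceeds the integer optimum by at most $\Delta$.
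3. We have $|\phi_k(y,u)-\phi_k(y',u)|\le\|y-y'\|_k$, where $\|w\|_k=\max_{\lambda\ge0}\big|\sum_iw_ig_i^k(\lambda)\big|$.

**Lemma 5.1.** *Let $Y_i$, $i\in C$, be pairwise independent with $0\le d_iY_i\le\Delta$. Suppose that their means $y_i$ satisfy $\sum_id_iy_i\le D$. Then $\mathbb E\|Y-y\|_k\le2D/h$ for every $k$.*

*Proof.* Put $\Gamma(\lambda)=\sum_iy_ig_i^k(\lambda)$ and $\hat\Gamma(\lambda)=\sum_iY_ig_i^k(\lambda)$. Choose $0=\lambda_0\le\dots\le\lambda_h$ such that all $g_i^k$ vanish at $\lambda_h$, and $\Gamma$ drops by at most $D/h$ between consecutive points. Both functions are nonincreasing, so

$$\|Y-y\|_k\le D/h+\max_{j<h}|\hat\Gamma(\lambda_j)-\Gamma(\lambda_j)|.$$

Each $\hat\Gamma(\lambda_j)$ has variance at most $\Delta D$. The expected maximum is therefore at most $\sqrt{h\Delta D}=D/h$. □

**Theorem 5.2.** *Fix $\alpha\in(0,1)$ and $1<\beta_0\le\beta_1<\infty$. There is a PTAS for the instances with $\bar r_i\ge\alpha r_i$ and $\beta_0r_i\le d_i\le\beta_1r_i$ for all $i$.*

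*Proof.* The algorithm lists the empty set. It then tries every $D$ of the form $jd_i$ with $1\le j\le n$, every set $S_1$ of at most $h^3$ expensive items, and every set $Z$ of at most $3h^3$ cheap items. Put $y_i^Z=\Delta/d_i$ for $i\in Z$, and $y_i^Z=0$ for the other cheap items. For each choice it performs four steps.

*Step 1.* For each $k$, compute a family $\mathcal F_k$ of packings of expensive items with the following property. For every packing $P$ of expensive items, some $P'\in\mathcal F_k$ satisfies

$$\chi^k(P')\le\chi^k(P),\qquad \pi^{S_1}(P')\ge\pi^{S_1}(P)-M_k/h.$$

The usual dynamic program does this in polynomial time. It discards the items of weight above 1, rounds the profits down to multiples of $1/(nh)$ times the largest remaining profit, and keeps a lightest packing for each rounded total.

*Step 2.* Choose $P_k\in\mathcal F_k$ maximizing $\pi^{S_1}(P)+\phi_k(y^Z,1-\chi^k(P))$. Put $u_k=1-\chi^k(P_k)$.

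*Step 3.* Find $x\in[0,1]^C$ with $\sum_id_ix_i\le D$ that maximizes

$$\Psi(x)=\sum_kp^k\big(\pi^{S_1}(P_k)+\phi_k(x,u_k)\big)-a(S_1)-\sum_{i\in C}a_ix_i.$$

By fact 1 this is a linear program.

*Step 4.* Let $T\subseteq C$ be a random set with marginals $x_i$, as in Property 5. List all sets $S_1\cup T$ in the support.

For the analysis let $S^*$ be optimal. We may assume $S^*\ne\emptyset$. One of the values tried satisfies $d(S^*)\le D\le2d(S^*)$. For this $D$, the set $S_1=S^*\setminus C$ has at most $h^3$ items. Let $x^*$ be the indicator vector of $S^*\cap C$.

Sample each $i\in S^*\cap C$ independently with probability $d_i/\Delta$, obtaining $Z$. Then $\mathbb Ey^Z=x^*$ and $\mathbb E|Z|\le h^3$. By Lemma 5.1 and Markov's inequality, some outcome satisfies

$$|Z|\le3h^3\quad\text{and}\quad\sum_kp^k\|y^Z-x^*\|_k\le6D/h.$$

Consider the run with these $D$, $S_1$ and $Z$. Split an optimal packing into its expensive and cheap parts. By Steps 1 and 2 and facts 1–3,

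$$\begin{aligned}Q_k(S^*)&\le\max_{P\in\mathcal F_k}\big\{\pi^{S_1}(P)+\phi_k(x^*,1-\chi^k(P))\big\}+M_k/h\\
&\le\pi^{S_1}(P_k)+\phi_k(x^*,u_k)+2\|y^Z-x^*\|_k+M_k/h.\end{aligned}$$

Hence $\Psi(x)\ge\Psi(x^*)\ge OPT-12D/h-M/h$. Now apply Lemma 5.1 to the indicator vector of $T$. With facts 2 and 3 this gives

$$\mathbb EF(S_1\cup T)\ge\Psi(x)-2D/h-\Delta\ge OPT-\frac{30\,d(S^*)+M}{h}.$$

Finally, $a_i\ge(1-1/\beta_0)d_i$ and $\bar r_i\ge(\alpha/\beta_1)d_i$. So Property 2 yields

$$d(S^*)\le\frac{\beta_0}{\beta_0-1}\,M,\qquad M\le\frac{\beta_1}{\alpha}\,OPT.$$

For a sufficiently large constant $h$ the error is at most $\epsilon\,OPT$. The running time is $n^{O(h^3)}$ times a polynomial in the input length. □

### 5.2. Bounded penalties

Scaling a fractional first-stage decision by $t$ multiplies its profit by $t$, while the loss from conflicts between items is of order $t^2$. To match Theorem 4.4 we need the coefficient of $t^2$ to be $M/2$.

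**Lemma 5.3.** *For rational $t\in(0,1]$ and $\epsilon>0$, one can list in polynomial time sets of which one satisfies*

$$F(S)\ge tU-(1+\epsilon)\big(t^2/2+8t^3\big)M.$$

*Proof.* Compute numbers $\tilde M_k\in[M_k,(1+\epsilon)M_k]$ with the FPTAS. Fix a scenario and suppress its index in the weights. An item is *big* if $1/2<\chi_i\le1$ and *small* if $\chi_i\le1/2$. A *mode* $b$ is either a big item, with *room* $u_b=1-\chi_b$, or the symbol $0$, with $u_0=1$ and $d_0=0$.

We set up a linear program with common variables $x\in[0,1]^n$. Each scenario has variables $\mu_b\ge0$ for its modes, and $z_{bi}\ge0$ for its small items $i$ with $\chi_i\le u_b$. Write $V_b=d_b\mu_b+\sum_id_iz_{bi}$. The constraints of scenario $k$ are

$$\sum_b\mu_b\le1,\qquad \mu_b\le x_b\ \ (b\ne0),\qquad \sum_bz_{bi}\le x_i,\qquad \sum_i\chi_iz_{bi}\le u_b\mu_b,\qquad V_b\le\tilde M_k\mu_b.$$

We maximize the expectation of $\sum_bV_b$ over the scenarios, minus $\sum_ia_ix_i$. A packing contains at most one big item, so every solution with $P_k\subseteq S$ gives a feasible point of the same value. The optimum is thus at least $U$.

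Take an optimal point, and let $S$ have marginals $tx_i$ as in Property 5. Its expected fee is $t\sum_ia_ix_i$. It suffices to show for each scenario that

$$\mathbb EQ_k(S)\ge t\sum_bV_b-\big(t^2/2+8t^3\big)\tilde M_k. \tag{5}$$

For the analysis, give each item of $S$ at most one mark, independently. A big item $b$ gets mark $b$ with probability $\mu_b/x_b$. A small item $i$ gets mark $b$ with probability $z_{bi}/x_i$. The marks of the $n$ items are 3-wise independent, and the items with mark $b$ have expected total profit $tV_b$.

Fix an order $\prec$ of the modes by nondecreasing room, so that $0$ comes last. Let $b^*$ be the first marked big item, or $0$ if there is none. Call a small item *eligible* if it has a mark $\preceq b^*$. We pack $b^*$ if it is an item. We then list the eligible items by nonincreasing weight, and pack the longest initial segment of weight at most $u_{b^*}$.

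Condition on item $i$ having mark $b$. It can be left out in three ways.

*(i) A big item $b'\prec b$ is marked.* This has probability at most $t\sum_{b'\prec b}\mu_{b'}$. It is the only possibility when $i$ is big.

*(ii) Item $i$ is eligible, $b^*$ is a big item $b'\succeq b$, and the room is exceeded.* The eligible items before $i$ then weigh more than $u_{b'}-\chi_i\ge0$. So there is at least one of them, and they also weigh at least $\chi_i$. Hence they weigh more than $u_{b'}/2$.

Given the marks of $i$ and $b'$, the other small items with marks $\preceq b'$ have expected weight at most

$$t\sum_{b''\preceq b'}u_{b''}\mu_{b''}\le tu_{b'}.$$

By Markov's inequality, case (ii) has probability at most $\sum_{b'}t\mu_{b'}\cdot2t\le2t^2$.

*(iii) Item $i$ is small, $b^*=0$, and the capacity is exceeded.* The eligible items before $i$ have total weight $Y>1-\chi_i\ge1/2$, so there are at least two of them. Hence $Y\ge2\chi_i$, which gives $Y>2/3$. Without the heaviest one they still weigh at least $\chi_i$ and more than $1/2-\chi_i$, hence more than $1/4$. The sum of $\chi_j\chi_{j'}$ over their unordered pairs therefore exceeds $\frac12\cdot\frac23\cdot\frac14=\frac1{12}$.

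The same sum over all marked small items other than $i$ has conditional expectation at most $\frac12(t\sum_{b'}u_{b'}\mu_{b'})^2\le t^2/2$. So case (iii) has probability at most $6t^2$.

The expected profit of the marked items that are left out is thus at most

$$\sum_btV_b\Big(t\sum_{b'\prec b}\mu_{b'}+8t^2\Big)\le\tilde M_k\Big(t^2\sum_b\sum_{b'\prec b}\mu_b\mu_{b'}+8t^3\Big)\le\tilde M_k\big(t^2/2+8t^3\big).$$

This proves (5). □

**Theorem 5.4.** *If $J$ is bounded and $\alpha\le1/2$, then*

$$\rho(\alpha,J)\ge\frac1{\sqrt{2/\alpha}+18}.$$

*Proof.* Fix a rational $\beta_0>1$ close to 1. Split the items into a first subinstance with $d_i<\beta_0r_i$ and a second with $d_i\ge\beta_0r_i$. Theorem 5.2 solves the second within any desired accuracy.

In the first subinstance, $\bar r_i\ge\gamma d_i$ with $\gamma=\alpha/\beta_0$. List the empty set and the sets of Lemma 5.3, and let $A$ be their largest value. Then $W\le A$, and $M\le A/\gamma$ by Property 2. Property 1 and Lemma 5.3 bound the optimal value of this subinstance by

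$$U+W\le A\Big(\frac1t+(1+\epsilon)\frac{t/2+8t^2}{\gamma}+1\Big).$$

As $t\to\sqrt{2\gamma}$ and $\epsilon\to0$, the factor tends to $\sqrt{2/\gamma}+17$.

We return the better of the two solutions. By Property 1, $OPT$ exceeds its value by a factor of at most $\sqrt{2/\gamma}+18$, up to an arbitrarily small error. Now let $\beta_0\to1$. □

If $J$ is bounded with $\inf J=1$ and $\mathcal P\ne\mathcal{NP}$, Theorems 4.4 and 5.4 together give

$$\rho(\alpha,J)=\big(1+O(\alpha^{1/4})\big)\sqrt{\alpha/2}\qquad(\alpha\to0),$$

where the implied constant does not depend on $J$.

### 5.3. The case where every item fits on its own

**Theorem 5.5.** *Let $\beta>1$. The instances with $d_i\le\beta r_i$ and $\chi_i^k\le1$ for all $i,k$ have threshold at least $1/(\beta+8\sqrt\beta+1)$.*

*Proof.* Let $d_{\max}=\max_id_i$. Consider the linear program with variables $x\in[0,1]^n$, and $z_i^k\in[0,x_i]$ for the items with $\chi_i^k\le1/2$:

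$$\max\ \sum_kp^k\sum_id_iz_i^k-\sum_ia_ix_i\qquad\text{s.t.}\quad\sum_i\chi_i^kz_i^k\le1\quad\text{for all }k.$$

A packing contains at most one item of weight above $1/2$, so the optimum is at least $U-d_{\max}$. Take an optimal point and a rational $t\in(0,1/4]$. Let $S$ have marginals $tx_i$ as in Property 5.

Fix a scenario, and mark each $i\in S$ of weight at most $1/2$ independently with probability $z_i^k/x_i$. List the marked items by nondecreasing weight and pack the longest initial segment that fits. A marked item $i$ is left out only if the other marked items of weight at most $\chi_i^k$ weigh more than $1/2$ in total. Given that $i$ is marked, this total has mean at most $t\le1/4$ and variance at most $t\chi_i^k$. By Chebyshev's inequality, $i$ is left out with probability at most $16t\chi_i^k$. The expected profit left out is at most

$$\sum_id_i\,tz_i^k\cdot16t\chi_i^k\le16t^2d_{\max}.$$

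Hence $\mathbb EF(S)\ge t(U-d_{\max})-16t^2d_{\max}$.

List the support of $S$, the empty set and all singletons, and let $A$ be their largest value. Every item fits on its own, so $F(\{i\})\ge r_i$ and $d_{\max}\le\beta A$. In particular $M\le n\beta\, OPT$, as required in Property 4. By Property 1,

$$OPT\le U+W\le A\,(1/t+\beta+16t\beta+1).$$

Now let $t$ tend to $1/(4\sqrt\beta)$. □

## 6. Conclusion

We have described how the penalties govern the approximability of the TSKP when the second-stage rewards are at least an $\alpha$-fraction of the first-stage rewards. Unless $\mathcal P=\mathcal{NP}$, the ratio $\alpha$ of [1] is optimal for unbounded penalties. Any constant bound on the ratios $d_i/r_i$ raises the threshold to at least $(1-o(1))\sqrt{\alpha/2}$, and this is asymptotically tight when the penalties may approach the rewards. If they also stay away from the rewards, there is a PTAS.

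Two of the thresholds are determined only asymptotically. For bounded $J$ with $\inf J=1$, Theorem 5.4 improves on $\alpha$ when $\alpha\le1/26$, and we have not shown an improvement for all $\alpha<1$. For items that always fit on their own, a term of order $\sqrt\beta$ separates the denominators in Theorems 4.6 and 5.5. Moreover, the reduction behind Theorem 4.4 uses weights above the capacity. The threshold remains open when $\bar r_i\ge\alpha r_i$, $d_i\le\beta r_i$ and $\chi_i^k\le1$ are all required.
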